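\documentclass[11pt]{article}

\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}

\def\dynamics{\mathbf{d}}
\newcommand{\evo}{\left|\mathcal{E}_{\dynamics}(G,\omega)\right|}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\begin{center}
{\Large{\bf How long opinions evolve among friends and foes:\\ sharp constants for monotone and nearly monotone threshold rules}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In a local threshold-based opinion dynamics, an individual with $k$ neighbors keeps a positive opinion if at least $\theta^+(k)$ of them support it, and acquires a positive opinion if at least $\theta^-(k)$ of them do. Di Ianni proved that an undirected unsigned graph $(V,E)$ of maximum degree $\Delta$ meets at most $4|E|+O(\Delta^2|V|)$ configurations under such a rule. This paper proves three smaller bounds for undirected graphs, whose edges may be positive or negative. The number of configurations is at most $2|E|+O(|V|)$ for every rule, at most $\frac43|E|+O(|V|)$ if $\theta^+-\theta^-$ is bounded above by a constant, and at most $\frac23|E|+O(|V|)$ if $\theta^+\le\theta^-$ and all edges are positive. The coefficients $\frac43$ and $\frac23$ are optimal for their classes of rules. For the deterministic Majority Rule, the known coefficients, $1$ on signed graphs and $\frac12$ on unsigned graphs, are shown to be optimal too. For unrestricted rules the optimal coefficient is placed between $\frac43$ and $2$.
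\end{abstract}

\section{Introduction}
Threshold rules are among the simplest descriptions of social influence: an individual holds an opinion when enough of its acquaintances support it \cite{Granovetter}. Distrust can be included by giving each relationship a sign, so that an opinion is reversed when it crosses a negative link \cite{DiIanni,GMRS}. If all individuals update simultaneously and deterministically, the network eventually repeats a configuration. The number of configurations met before this happens measures how long opinions keep evolving, and it bounds the cost of answering reachability questions by simulation.

For symmetric relationships, Goles and Olivos \cite{GO} and Poljak and S\r{u}ra \cite{PS} proved that the eventual period is one or two; see \cite{KMMK} for rules with separate thresholds for keeping and for acquiring an opinion. Goles, Fogelman-Souli\'e and Pellegrin \cite{GFP} and Poljak and Turz\'{\i}k \cite{PT} bounded the preperiod through the range of an energy function. On a graph $(V,E)$ this method gives $4|E|+O(|V|)$ for arbitrary thresholds and $|E|+O(|V|)$ for the Majority Rule. Kaaser, Mallmann-Trenn and Natale \cite{KMN} lowered the latter bound to $\frac12|E|+O(|V|)$ on unsigned graphs. By counting patterns in the histories of the nodes, Chatterjee, Ibsen-Jensen, Jecker and Svoboda \cite{CIJS} obtained $2|E|+2(i_0+i_1+1)|V|+O(1)$ for the {\em underpopulation} rule, whose thresholds are two constants $i_0$ and $i_1$. Di Ianni \cite{DiIanni} extended their argument to all {\em local threshold-based} rules, whose thresholds $\theta^+$ and $\theta^-$ are functions of the degree. Her bound, for unsigned graphs of maximum degree $\Delta$, is
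\[ 4|E|+2|V|+4\Delta(\Delta+1)|V|+2 . \]

In the opposite direction, Frischknecht, Keller and Wattenhofer \cite{FKW} built graphs on which the Majority Rule runs for $\Omega(|V|^2/\log^2|V|)$ steps, and paths give about $|E|$ steps \cite{KMN}. Neither example determines the best coefficient $c$ in a bound of the form $c|E|+O(|V|)$. For that purpose one needs graphs of unbounded average degree that lose not even a constant factor.

\subsection*{Paper contributions}
This paper lowers the coefficient of $|E|$ for local threshold-based rules, and finds its exact value for several classes of them. A rule is called {\em monotone} if $\theta^+\le\theta^-$, that is, if keeping an opinion is never harder than acquiring it. It is called {\em nearly monotone} if $\theta^+-\theta^-$ is bounded above by a constant. The Majority Rule is monotone, and every underpopulation rule is nearly monotone. Below, $\evo$ is the number of configurations met by $G$ under the rule $\dynamics$ when it starts from $\omega$, and $d_v$ is the degree of $v$.

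\begin{theorem}\label{thm:upper}
Let $G=(V,E,\lambda)$ be an undirected signed graph, $\omega$ an opinion configuration, and $\dynamics$ a local threshold-based dynamics. Let $\varepsilon_v=\max\{0,\theta^+(d_v)-\theta^-(d_v)\}$. Then:
\begin{enumerate}
\item[(a)] $\evo\le 2|E|+\frac43|V|+2$;
\item[(b)] $\evo\le \frac43|E|+\frac43|V|+\frac23\sum_{v\in V}\varepsilon_v+2$;
\item[(c)] $\evo\le \frac23|E|+\frac53|V|+2$, if $G$ is unsigned and $\dynamics$ is monotone.
\end{enumerate}
\end{theorem}

In particular, (b) gives $\frac43|E|+O(|V|)$ for every nearly monotone rule, which also improves the bound of \cite{CIJS}. The coefficients of $|E|$ in (b) and (c) cannot be lowered.

\begin{theorem}\label{thm:lower}
In each of the following cases there are a fixed local threshold-based dynamics $\dynamics$ and arbitrarily large undirected graphs $G$, with initial configurations $\omega$, such that $|E|=\Theta(|V|\log|V|)$ and $\evo\ge c|E|-O(|V|)$:
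\begin{enumerate}
\item[(a)] $G$ is signed, $\theta^+=\theta^-$, and $c=\frac43$;
\item[(b)] $G$ is unsigned, $\theta^+=\theta^-$, and $c=\frac23$;
\item[(c)] $G$ is unsigned, $\theta^-\le\theta^+\le\theta^-+1$, and $c=\frac43$.
\end{enumerate}
\end{theorem}

The same technique shows that the known coefficients for the Majority Rule are optimal.

\begin{theorem}\label{thm:majority}
Let $\dynamics$ be the deterministic Majority Rule. There are arbitrarily large undirected signed graphs with initial configurations such that $\evo\ge|E|-O(|V|)$, and arbitrarily large undirected unsigned graphs with initial configurations such that $\evo\ge\frac12|E|-O(|V|)$. In both families $|E|=\Theta(|V|^{3/2})$.
\end{theorem}

The least $c$ such that every rule in a class satisfies $\evo\le c|E|+O(|V|)$ is therefore as follows. The exact values in the last row are not determined here.
\begin{center}
\begin{tabular}{l|cc}
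 & unsigned graphs & signed graphs\\ \hline
Majority Rule & $1/2$ & $1$\\
monotone rules & $2/3$ & $4/3$\\
nearly monotone rules & $4/3$ & $4/3$\\
all local threshold-based rules & in $[4/3,2]$ & in $[4/3,2]$
\end{tabular}
\end{center}

The proof of Theorem \ref{thm:upper}, in Section \ref{sec:upper}, starts from the energy identity of \cite{GO,GFP}. The new step is to correct it with the threshold inequalities of each node at four times: the first two steps, and the times at which its even and its odd subsequence of opinions settle. The further factor of two in (c) comes from the monotonicity argument of \cite{KMN}.

The lower bounds are proved in Sections \ref{sec:tools}--\ref{sec:majority}. The idea of sending waves of alternating opinions along the same path many times is taken from \cite{FKW}. Chains of nodes that enforce an order of events, and neighbors of fixed opinion that shift a threshold, are familiar devices (see, for example, \cite{PW}). So is the separation of even and odd times in a bipartite graph \cite{ADO}.

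\section{Preliminary definitions and notations}\label{sec:prelim}
All graphs are finite, simple and undirected. A {\em signed graph} $G=(V,E,\lambda)$ carries a sign $\lambda(uv)\in\{-1,1\}$ on each edge, and it is {\em unsigned} if all signs are $1$. An {\em opinion configuration} is a map $\omega:V\to\{-1,1\}$. A neighbor $u$ {\em pushes $v$ to $1$} if $\lambda(uv)\omega(u)=1$, and $P(v)$ denotes the number of such neighbors. We write $[A]$ for $1$ if the statement $A$ holds and for $0$ otherwise. All congruences are modulo $2$.

Following \cite{DiIanni}, a {\em local threshold-based dynamics} $\dynamics$ is given by two functions $\theta^+,\theta^-$ from the nonnegative integers to themselves. Put $\theta_v^\pm=\theta^\pm(d_v)$. All nodes update simultaneously, and the next opinion of $v$ is $1$ exactly when
\[ \omega(v)=1 \mbox{ and } P(v)\ge\theta_v^+, \qquad\mbox{or}\qquad \omega(v)=-1 \mbox{ and } P(v)\ge\theta_v^- . \]
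The {\em deterministic Majority Rule} has $\theta^+(k)=\lceil k/2\rceil$ and $\theta^-(k)=\lfloor k/2\rfloor+1$. Let $x(0)=\omega,x(1),x(2),\ldots$ be the successive configurations, and $x_v(t)$ the opinion of $v$ at time $t$. The {\em evolution set} is $\mathcal{E}_{\dynamics}(G,\omega)=\{x(t):t\ge0\}$.

For the upper bounds, the integers $\theta_v^\pm$ may depend arbitrarily on the node. We assume $0\le\theta_v^\pm\le d_v+1$, since truncating them does not change the evolution and does not increase $\varepsilon_v=\max\{0,\theta_v^+-\theta_v^-\}$.

To {\em switch} a node $v$ is to reverse its opinion at all times, reverse the signs of its edges, and replace $(\theta_v^+,\theta_v^-)$ by $(d_v+1-\theta_v^-,\,d_v+1-\theta_v^+)$. This turns an evolution into an evolution and preserves $\varepsilon_v$.

Let $c_v^\pm=2\theta_v^\pm-d_v-1$, and let $c_v(t)$ be $c_v^+$ or $c_v^-$ according to the sign of $x_v(t)$. Define
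\[ S_v(t)=\sum_{u:\,uv\in E}\lambda(uv)x_u(t),\qquad h_v(t)=S_v(t)-c_v(t). \]
Since $S_v=2P(v)-d_v$, the integer $h_v(t)$ is odd and
\begin{equation}\label{eq:rule}
x_v(t+1)\,h_v(t)=|h_v(t)|\ge1 .
\end{equation}

A node $v$ {\em flips at time} $t\ge1$ if $x_v(t+1)\ne x_v(t-1)$. Let $F_v$ be its number of flips, and let $F=\sum_vF_v$. The theorem of Goles and Olivos \cite{GO} states that every orbit of a map $x\mapsto\mathrm{sign}(Ax-b)$, with $A$ a symmetric matrix with arbitrary diagonal, eventually has period one or two. It applies here because $c_v(t)$ is an affine function of $x_v(t)$. Hence $F$ is finite.

The second part of the next lemma is the argument of \cite{KMN}, stated for general monotone rules.

\begin{lemma}\label{lem:flips}
We have $\evo\le F+2$. If $G$ is unsigned and $\dynamics$ is monotone, then $\evo\le F/2+|V|+2$.
\end{lemma}
\begin{proof}
If no node flips at time $t$, then $x(t+1)=x(t-1)$ and no node flips later. So the times with a flip are $1,\ldots,m$ for some $m\le F$, and $\evo\le m+2$.

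Under the additional hypotheses, the update map preserves the coordinatewise order. Suppose that exactly one node flips at some time, and let $t^*$ be the first such time. Then $x(t^*+1)$ and $x(t^*-1)$ are comparable, and the same inequality holds between $x(t+1)$ and $x(t-1)$ for all $t\ge t^*$. From $t^*$ on, each node thus flips at most once at even times and once at odd times. Hence at most $2|V|$ times have exactly one flip, and $F\ge2m-2|V|$.
\end{proof}

\section{Local threshold-based dynamics in undirected signed graphs: upper bounds on the size of the evolution set}\label{sec:upper}
We attach to each node $v$ a linear functional $\Phi_v$ on sequences. Lemma \ref{lem:node} shows that $\Phi_v(S_v)$ is at least about $6F_v$. Lemma \ref{lem:edge} shows that each edge contributes at most $8$ to $\sum_v\Phi_v(S_v)$.

Call $v$ {\em active} if $F_v>0$. For an active node, let $s_v$ be the time of its last flip. Let $r_v$ be the time of its last flip of parity opposite to $s_v$; if there is none, let $r_v$ be the element of $\{0,1\}$ of that parity. In either case $r_v<s_v$. After switching some nodes, we may assume that $x_v(s_v)=1$ for every active $v$. Put $f_v=x_v(s_v+1)$. Then
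\begin{equation}\label{eq:tail}
x_v(t)=1 \ \mbox{ if } t>r_v,\ t\equiv s_v; \qquad x_v(t)=f_v \ \mbox{ if } t>s_v,\ t\not\equiv s_v .
\end{equation}
Let $\sigma_v=(x_v(0)+x_v(1))/2$, and set
\[ (\alpha_v,\beta_v)=(2,3),\ (2,1),\ (0,1) \qquad\mbox{for}\qquad \sigma_v=-1,\ 0,\ 1, \]
respectively. For a real sequence $g=(g(t))_{t\ge0}$ define
\begin{align*}
\Phi_v(g)={}&3\sum_{t\ge1}\big(x_v(t+1)-x_v(t-1)\big)g(t)+2x_v(1)g(0)+2x_v(0)g(1)\\
&-\alpha_v\,g(r_v)-(\beta_v+3f_v)\,g(s_v),\\
\Phi'_v(g)={}&\Phi_v(g)+\alpha_v\,g(r_v).
\end{align*}
The sum has finitely many nonzero terms. On the constant sequence $\mathbf 1$ it telescopes, and
\begin{equation}\label{eq:const}
\Phi_v(\mathbf 1)=3(1+f_v-2\sigma_v)+4\sigma_v-\alpha_v-\beta_v-3f_v=3-2\sigma_v-\alpha_v-\beta_v=0 .
\end{equation}
For an inactive node, put $\Phi_v=\Phi'_v=0$ and $\alpha_v=0$.

\begin{lemma}\label{lem:node}
For every node $v$,
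\[ \Phi_v(S_v)\ge6F_v-8-4\varepsilon_v \qquad\mbox{and}\qquad \Phi'_v(S_v)\ge6F_v-8-\alpha_vd_v . \]
\end{lemma}
\begin{proof}
We may assume that $v$ is active, and we omit most subscripts. The two terms of $S=h+c$ are treated separately.

By (\ref{eq:rule}) and (\ref{eq:tail}), $\Phi(h)=\sum_{t\ge0}w_t|h(t)|$, where
\[ w_t=6[v\mbox{ flips at }t]+2[t=0]+2x(0)x(2)[t=1]-\alpha[t=r]-(3+\beta f)[t=s]. \]
We claim that every $w_t$ is nonnegative. Recall that $r\ne s$ and that $v$ flips at $s$.
\begin{itemize}
\item If $t=0$, or if $t=1$ and $v$ does not flip at $1$, then $w_t\ge2-\alpha\ge0$.
\item If $t=1$ and $v$ flips at $1$, the first three terms add up to $4$, and $\alpha\le2$. If moreover $s=1$, then $x(1)=1$, so $\beta=1$ and $3+\beta f\le4$.
\item If $t\ge2$ and $t\in\{r,s\}$, then $v$ flips at $t$, and both $\alpha$ and $3+\beta f$ are at most $6$. For the other $t\ge2$ nothing is subtracted.
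\end{itemize}
Since $|h(t)|\ge1$ and $h(r)\ge1$, it follows that
\begin{equation}\label{eq:h}
\Phi(h)\ge\sum_tw_t\ge6F_v-6-\alpha,\qquad \Phi'(h)\ge6F_v-6 .
\end{equation}

Next let $\chi(t)=[x(t)=-1]$. We have
\[ \big(x(t+1)-x(t-1)\big)\chi(t)=2\chi(t-1)\chi(t)-2\chi(t)\chi(t+1). \]
By (\ref{eq:tail}), $\chi(s)=0$, and $\chi(t)\chi(t+1)=0$ for large $t$. Therefore
\[ \Phi'(\chi)=6\chi(0)\chi(1)+2x(1)\chi(0)+2x(0)\chi(1). \]
This equals $2,2,0$ for $\sigma=-1,0,1$, so it equals $\alpha$. By (\ref{eq:const}), $\Phi'(\mathbf 1)=\alpha$ as well. Since $c=c^-\chi+c^+(\mathbf 1-\chi)$, we obtain
\[ \Phi'(c)=\alpha c^-\ge-\alpha d_v-2,\qquad \Phi(c)=\alpha\big(c^--c(r)\big)\ge-4\varepsilon_v . \]
Adding these inequalities to (\ref{eq:h}) proves the lemma.
\end{proof}

\begin{lemma}\label{lem:edge}
For any two nodes $u$ and $v$,
\[ |\Phi_u(x_v)+\Phi_v(x_u)|\le8 \qquad\mbox{and}\qquad |\Phi'_u(x_v)+\Phi'_v(x_u)|+\alpha_u+\alpha_v\le12 . \]
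\end{lemma}
\begin{proof}
Write $\Psi=\Phi_u(x_v)+\Phi_v(x_u)$. There is nothing to prove if both nodes are inactive.

Suppose that only $u$ is active. Let $\psi(t)=[t\equiv r_u]$, and let $y=x_u(i)$, where $i\in\{0,1\}$ and $i\equiv s_u$. Then
\[ \Phi_u(\psi)=3(1-y)+2y-\alpha_u\in\{0,2\}, \]
because $\alpha_u=0$ forces $y=1$. As $v$ never flips, $x_v=a\mathbf 1+a'\psi$ with $|a'|\le2$. So $|\Psi|\le4$ by (\ref{eq:const}), and both inequalities follow.

Now let both nodes be active, with $s_v\le s_u$, and write $f=f_v$. Put
\[ Q(t)=x_u(t)x_v(t+1)+x_u(t+1)x_v(t),\qquad I=Q(0), \]
and let $Q_\infty$ be the eventual value of $Q(t)$. The two sums over $t\ge1$ in $\Psi$ together telescope to $3(Q_\infty-I)$. The four terms with coefficient $2$ contribute $4I$. Thus
\begin{align*}
\Psi={}&I+3Q_\infty-(\beta_u+3f_u)x_v(s_u)\\
&-\alpha_ux_v(r_u)-\alpha_vx_u(r_v)-(\beta_v+3f)x_u(s_v).
\end{align*}
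We evaluate terms by means of (\ref{eq:tail}). If $s_u\equiv s_v$, then $Q_\infty=f_u+f$ and $x_v(s_u)=1$, so the first line equals $I+3f-\beta_u$. If $s_u\not\equiv s_v$, then $Q_\infty=1+f_uf$ and $x_v(s_u)=f$, so it equals $I+3-\beta_uf$.

One of the three opinions in the second line is always known too. We bound the other two terms by their absolute values, writing $\gamma=|\beta_v+3f|=3+\beta_vf$. By parity, the following four cases are exhaustive.
\begin{enumerate}
\item If $s_u\equiv s_v$ and $r_u<s_v$, then $x_u(s_v)=1$, and
\[ |\Psi|\le M_1=|I-\beta_u-\beta_v|+\alpha_u+\alpha_v . \]
\item If $s_u\equiv s_v$ and $r_u>s_v$, then $x_v(r_u)=f$, and
\[ |\Psi|\le M_2=|I+(3-\alpha_u)f-\beta_u|+\alpha_v+\gamma . \]
\item If $s_u\not\equiv s_v$ and $r_u>r_v$, then $x_v(r_u)=1$, and
\[ |\Psi|\le M_3=|I+3-\alpha_u-\beta_uf|+\alpha_v+\gamma . \]
\item If $s_u\not\equiv s_v$ and $r_u<r_v$, then $x_u(r_v)=1$, and
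\[ |\Psi|\le M_4=|I+3-\alpha_v-\beta_uf|+\alpha_u+\gamma . \]
\end{enumerate}
We have $I=2\sigma_u\sigma_v$, unless $\sigma_u=\sigma_v=0$, in which case $I=\pm2$. The table lists all the resulting values.
\[
\begin{array}{rrr|c|cc|ccc}
 & & & & \multicolumn{2}{c|}{f=1} & \multicolumn{3}{c}{f=-1}\\
\sigma_u&\sigma_v&I&M_1&M_2=M_3&M_4&M_2&M_3&M_4\\ \hline
-1&-1& 2&8&8&8&4&8&8\\
-1& 0& 0&8&8&8&8&8&8\\
-1& 1&-2&8&8&8&8&4&8\\
 0&-1& 0&8&8&8&4&4&4\\
 0& 0& 2&4&8&8&4&8&8\\
 0& 0&-2&8&8&8&8&4&4\\
 0& 1& 0&4&4&8&4&4&8\\
 1&-1&-2&8&8&8&8&4&0\\
 1& 0& 0&4&8&4&8&8&4\\
 1& 1& 2&0&8&8&4&8&8
\end{array}
\]
Hence $|\Psi|\le8$.

In each case, at least one of the terms $\alpha_ux_v(r_u)$ and $\alpha_vx_u(r_v)$ was bounded by its absolute value. Suppose it is the first, the other possibility being symmetric. The same estimate then gives $|\Psi+\alpha_ux_v(r_u)|+\alpha_u\le8$. Consequently
\[ |\Psi+\alpha_ux_v(r_u)+\alpha_vx_u(r_v)|+\alpha_u+\alpha_v\le8+2\alpha_v\le12, \]
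which is the second inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
By linearity,
\[ \sum_{v\in V}\Phi_v(S_v)=\sum_{uv\in E}\lambda(uv)\big(\Phi_u(x_v)+\Phi_v(x_u)\big), \]
and likewise for $\Phi'$. Also, $\sum_v\alpha_vd_v=\sum_{uv\in E}(\alpha_u+\alpha_v)$. Lemmas \ref{lem:node} and \ref{lem:edge} therefore give
\[ 6F\le12|E|+8|V| \qquad\mbox{and}\qquad 6F\le8|E|+8|V|+4\sum_{v\in V}\varepsilon_v . \]
Switching does not change $F$. All three bounds now follow from Lemma \ref{lem:flips}, applied to the original graph.
\end{proof}

\section{Tracks and relays: realizing a prescribed evolution}\label{sec:tools}
From now on the opinion $-1$ is written as $0$. We first work with signed graphs in which each node has its own threshold $\tau_v=\theta_v^+=\theta_v^-$. The thresholds are made to depend only on the degree afterwards.

A {\em plan} is a sequence $(Y_t)_{t\in\mathbb Z}$ of configurations. A node $v$ {\em obeys} the plan if, for every $t$, we have $Y_{t+1}(v)=1$ exactly when at least $\tau_v$ neighbors push $v$ to $1$ in $Y_t$. Our plans have two kinds of nodes.
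\begin{itemize}
\item A {\em firing node} has opinion $0$ before its {\em firing time}, and opinion $1$ from that time on. Its {\em side} is the parity of its firing time.
\item The other nodes are partitioned into {\em tracks}. A track is a path $y_1\ldots y_\ell$ of positive edges whose nodes share an initial opinion. The side of $y_j$ is the parity of $j$. A track changes only through {\em runs}. A run has an even starting time $t$, and it reverses the opinion of $y_j$ at time $t+j$. It {\em occupies} the interval $[t,t+\ell+1]$, and runs of the same track occupy disjoint intervals.
\end{itemize}
The new opinion set by a run is its {\em target}. The run is {\em rising}, and has positive sign, if the target is $1$. Otherwise it is {\em falling} and has negative sign.

For a track with $N$ runs, let $\kappa$ be the number of its falling runs minus its initial opinion. Rising and falling runs alternate, so $|2\kappa-N|\le2$. The alternation also gives the following fact.
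\begin{quote}
$(*)$ Let a track node have one firing neighbor for each run of its track, joined to it with the sign of that run. If these neighbors fire in the order of the runs, then exactly $\kappa+w$ of them push it to $1$. Here $w$ is the target of the last run whose neighbor has fired, or the initial opinion if none has fired.
\end{quote}

\paragraph{Relays.}
Fix an even time $T$. Consider a list of runs whose intervals are separated from one another, from $0$ and from $T$ by at least $8$ steps, and lie between $0$ and $T$. A {\em relay} for this list consists of the following firing nodes.
\begin{itemize}
\item A {\em source} of threshold $1$ fires at time $0$, and a {\em sink} of threshold $2$ fires at time $T$.
\item A run occupying $[t,t+\ell+1]$ has an {\em entry gate} firing at $t$ and an {\em exit gate} firing at $t+\ell+1$, both of threshold $2$. They are joined to $y_1$ and to $y_\ell$, respectively, with the sign of the run. They are joined to each other by a path with one inner node if $\ell$ is odd, and two if $\ell$ is even. The $i$-th inner node fires at $t+i$.
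\item The source and each exit gate are joined to the next entry gate, or to the sink if there is none, by two internally disjoint {\em waiting paths}. The length of these paths is the difference between the firing times of their ends, and their nodes fire at consecutive times.
\end{itemize}
All these paths have positive edges, and their inner nodes have threshold $1$. An inner node may also be joined positively to further nodes that fire later than it does. Every run will belong to exactly one relay, and all relays will use the same $T$. The edges of tracks and relays join opposite sides.

Each track node $y_j$ is given an integer {\em offset} $a_j$ and the threshold
\begin{equation}\label{eq:threshold}
2+a_j+\kappa\big([j=1]+[j=\ell]\big).
\end{equation}
Count the neighbors that push $y_j$ to $1$, excluding gates and nodes of its own track, and subtract $a_j$. The result is the {\em drive} $e_j$, which depends on time. We shall arrange the following.
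\begin{quote}
(D) At the times occupied by a run of the track, $e_j$ equals the target of that run. At all other times, $e_j\le1$ if the track holds $0$, and $e_j\ge0$ if it holds $1$.
\end{quote}

\begin{lemma}\label{lem:relay}
All relay nodes except the sources obey the plan. So does every track node that satisfies {\rm (D)}.
\end{lemma}
\begin{proof}
An inner node has one neighbor that fires a step before it, and its other neighbors fire later. An entry gate or a sink has two neighbors that fire a step before it, and until then at most one neighbor pushes it to $1$. So these nodes obey the plan.

Consider the exit gate of a run starting at $t$. Its predecessor on the path from the entry gate fires in $[t+1,t+\ell]$. Before that, only $y_\ell$ can push the gate to $1$, and $y_\ell$ does not do so in $[t,t+\ell-1]$. At times $t+\ell$ and $t+\ell+1$ both nodes push the gate to $1$. From $t+\ell+2$ on, its two neighbors on the waiting paths do. Hence the exit gate obeys the plan.

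By $(*)$ and (\ref{eq:threshold}), the entry gates of a track act as a single node $y_0$ that takes the target of each run at its starting time $t$. The exit gates act as a node $y_{\ell+1}$ that takes it at time $t+\ell+1$. In these terms, the rule gives $y_j$ opinion $1$ exactly when
\[ y_{j-1}+y_{j+1}+e_j\ge2 . \]
During a rising run $e_j=1$ and $y_{j-1}\ge y_{j+1}$. During a falling run $e_j=0$ and $y_{j-1}\le y_{j+1}$. In both cases $y_j$ copies $y_{j-1}$, as planned. At all other times $y_0,\ldots,y_{\ell+1}$ agree, and (D) makes $y_j$ keep its opinion.
\end{proof}

In a bipartite graph, a plan can be executed twice, once for each parity of time.

\begin{lemma}\label{lem:double}
Suppose that every edge joins opposite sides and that all nodes except the sources obey the plan. Join each source to the sink of its relay by a positive edge. The resulting graph has an evolution in which each sink has opinion $0$ at time $2T-1$ and opinion $1$ at all later times.
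\end{lemma}
\begin{proof}
For $t\ge0$, let $x_v(t)=Y_t(v)$ if the parity of $t$ is the side of $v$, and let $x_v(t)=Y_{t-T-1}(v)$ otherwise. For given $v$ and $t$, there is a single $t'\in\{t,t-T-1\}$ such that $x_v(t+1)=Y_{t'+1}(v)$ and $x_u(t)=Y_{t'}(u)$ for all old neighbors $u$. So every node other than the sources and the sinks follows its rule. A sink has threshold $2$ and its two old neighbors always agree, so the new edge does not affect it.

A source has opinion $1$ at all even times, and at the odd times from $T+1$ on. At odd times its old neighbors have opinion $1$. At an even time $t$, they have opinion $1$ exactly when $t\ge T+2$, and the sink has opinion $1$ exactly when $t\ge T$. So the source follows its rule too.

Finally, a sink has opinion $1$ exactly at the even times from $T$ on and at the odd times from $2T+1$ on.
\end{proof}

In this evolution $x(2T-1)$ never recurs, so at least $2T$ distinct configurations are met. The conclusion survives every modification of the graph that preserves or complements the history of a sink.

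\paragraph{Anchors.}
An {\em anchor} at $v$ is a new node of threshold $2$, joined positively to $v$ and to two new leaves. The leaves have threshold $1$ and the same initial opinion. The anchor and its leaves exchange opinions at every step, whatever $v$ does. So the anchor can show $v$ any prescribed sequence of period one or two.

A constant anchor lets us increase $(d_v,\tau_v)$ by $(1,0)$ or by $(1,1)$ without changing the history of $v$. Call $|2\tau_v-d_v-1|$ the {\em bias} of $v$; it is invariant under switching. Each anchor can lower the bias by one. A node of bias $0$ has odd degree and follows the Majority Rule. Anchors and their leaves have bias $0$.

\section{Local threshold-based dynamics: matching lower bounds}\label{sec:lower}
Let $L\ge3$, $q=2^{L-1}$ and $p=q/2+2$. For each of the $4q$ strings $z=z_0\ldots z_L\in\{0,1\}^{L+1}$, take a track with $q$ nodes and initial opinion $z_0$.

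The plan has $L$ stages, and after stage $i$ the track $z$ holds $z_i$. Stage $i$ thus consists of a rising run for each track in $U_i=\{z:z_{i-1}z_i=01\}$ and a falling run for each track in $D_i=\{z:z_{i-1}z_i=10\}$. Both sets have $q$ elements. Pair each $z\in U_i$ with the string in $D_i$ obtained by exchanging $z_{i-1}$ and $z_i$. The pairs are processed one after another.

From time $10$ on, time is divided into slots of length $q+10$. Each run starts at the beginning of a slot, and $T$ is the end of the last slot. There are two versions of the plan.
\begin{itemize}
\item In the {\em serial} version, the two runs of a pair take consecutive slots, and one relay serves all runs. Here $T\ge2Lq^2$.
\item In the {\em parallel} version, they take the same slot. One relay serves the rising runs and another the falling runs. Here $T\ge Lq^2$.
\end{itemize}

The drive is supplied as follows. Let $X$ be $U_i$ or $D_i$, and let $t_X$ be the first starting time, in stage $i$, of a run of a track in $X$. Add $q$ firing nodes of threshold $p$, called the {\em cells} of $X$. Cell $j$ is joined to the node $y_j$ of every track in $X$, positively if $X=U_i$ and negatively if $X=D_i$. The cells with odd $j$ fire at $t_X$, and those with even $j$ fire at $t_X-1$.

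For each of these two groups of cells, add $p$ {\em igniters} of threshold $1$, firing one step before the group. Join them positively to all cells of the group. Join them also, positively, to the node that fires one step before them on one of the waiting paths leading to that first run. All these edges join opposite sides. Each track node has as its offset the number $\kappa$ of its track.

\begin{lemma}\label{lem:cells}
In both versions, all nodes except the sources obey the plan.
\end{lemma}
\begin{proof}
A track node is adjacent to one cell for each run of its track. This cell fires no later than the start of that run, and after the end of the previous run of the track. By $(*)$, the drive always lies in $\{0,1\}$ and equals the target during each run. So (D) holds, and Lemma \ref{lem:relay} covers the tracks and the relays. An igniter has one neighbor that fires a step before it, and its other neighbors fire later.

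Consider cell $j$ of $X\in\{U_i,D_i\}$. Its $p$ igniters fire one step before it. So it suffices to show that fewer than $p$ track nodes push it to $1$ at any time before $t_X$. Let $n(t)$ be the number of these nodes at time $t$. It is the number of tracks $z\in X$ whose node $y_j$ holds the opinion $z_i$.

The set $X$ is defined by fixing coordinates $i-1$ and $i$. At the beginning of a stage $h\le i-1$, the track $z$ holds $z_{h-1}$, which is a free coordinate. So $n(t)=q/2$ at that moment.

If $h\le i-2$, each pair of stage $h$ is contained in $X$ or disjoint from it. Processing a pair then leaves $n(t)$ unchanged, and changes it by at most one in the meantime. During stage $i-1$, the tracks of $X$ only move to $z_{i-1}\ne z_i$, so $n(t)$ decreases to $0$. It then stays $0$ until $t_X$. If $i=1$, it is $0$ from the start. In all cases $n(t)\le q/2+1<p$ before $t_X$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
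The tracks have $4q^2$ nodes. There are $O(Lq)$ cells, igniters and relay nodes. The cells are incident with $2Lq(q+p)$ edges, and there are $O(q^2)$ other edges. Hence
\begin{equation}\label{eq:size}
|V|=\Theta(q^2),\qquad |E|=3Lq^2+O(q^2).
\end{equation}
By Lemmas \ref{lem:double} and \ref{lem:cells}, the serial version meets at least $4Lq^2$ configurations, and the parallel version at least $2Lq^2$. These numbers are $\frac43|E|-O(|V|)$ and $\frac23|E|-O(|V|)$. It remains to obtain the required signs and rules while preserving (\ref{eq:size}). For (a) we use the serial version with its signs as they are.

\medskip\noindent{\em Signs in case (b).}
In the parallel version, switch the relay of the falling runs together with the cells and igniters of all the sets $D_i$. The edges leaving this set of nodes are exactly the negative edges, so the graph becomes unsigned.

\medskip\noindent{\em Signs in case (c).}
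In the serial version, switch the cells and igniters of all the sets $D_i$. For each falling run, switch its two gates and the inner nodes between them. On each waiting path $u_0u_1\ldots u_m$, listed in firing order, switch $u_1,u_2$ if $u_0$ is switched, and switch $u_3,\ldots,u_{m-1}$ if $u_m$ is switched. Here $m\ge9$, and igniters are attached only to $u_{m-3}$ and $u_{m-2}$. So every remaining negative edge is an edge $u_2u_3$, and the nodes $u_1,\ldots,u_4$ have degree two.

For each such negative edge, replace $u_1,\ldots,u_4$ by two positive paths $u_0\,v_i\,g_i\,w_i\,u_5$, for $i=0,1$. Prescribe the following opinions at time $t$, in terms of the old opinions at the same time.
\[
\begin{array}{c|ccc}
 & v_i & g_i & w_i\\ \hline
t\equiv i & x_{u_1}(t) & x_{u_3}(t) & 0\\
t\not\equiv i & 0 & x_{u_2}(t) & x_{u_4}(t)
\end{array}
\]
The opinions of $v_0$ and $v_1$ always add up to that of $u_1$, and those of $w_0$ and $w_1$ add up to that of $u_4$. So $u_0$ and $u_5$ are unaffected.

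The table is produced by thresholds that alternate in time. The node $v_i$ uses $\tau_{u_1}$ and $3$ in turn, and $w_i$ uses $3$ and $\tau_{u_4}$ in turn. The node $g_i$ takes opinion $1$ exactly when
\[ P(g_i)+(1-x_{g_i})\ge\tau, \]
where $\tau$ is $\tau_{u_3}$ and $\tau_{u_2}$ in turn. Indeed, its own current opinion is that of the other end of the deleted negative edge. This is a threshold rule with $\theta^+=\tau$ and $\theta^-=\tau-1$.

An alternating threshold can be replaced by the larger of its two values. To compensate, add as many anchors as the difference between the values, showing $1$ exactly at the steps that use the smaller one. The graph is now unsigned, its thresholds do not depend on time, and $O(Lq)$ nodes and edges have been added.

\medskip\noindent{\em Thresholds as functions of the degree.}
In all three cases, set apart at most five classes of nodes: switched cells, unswitched cells, switched igniters, unswitched igniters, and the nodes $g_i$. Within each of the first four classes, all nodes have the same degree and threshold. The nodes $g_i$ have bounded degrees and thresholds. With $O(1)$ anchors each, we give them a common even degree and common thresholds, independent of $L$. With $O(1)$ anchors at each cell and igniter, we make the degrees of the five classes even and distinct.

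Reduce the bias of every other node to $0$. Track nodes have bias $O(1)$, by (\ref{eq:threshold}) and $|2\kappa-N|\le2$. The $4L$ relay nodes that carry igniters have bias $O(q)$. All remaining nodes have bounded bias. So $O(q^2)$ anchors are used in total, and (\ref{eq:size}) still holds.

Define $\theta^\pm(k)$ to be the thresholds of the corresponding class if $k$ is one of the special even degrees, and $\theta^\pm(k)=\lceil k/2\rceil$ otherwise. The functions $\theta^+$ and $\theta^-$ differ only at the degree of the nodes $g_i$, where $\theta^+=\theta^-+1$. The other special degrees are $q/2+O(1)$ and $3q/2+O(1)$. As $q$ is a power of two, different large values of $L$ use different such degrees. One rule therefore serves all large $L$.
\end{proof}

\section{The deterministic Majority Rule: matching lower bounds}\label{sec:majority}
We first recall why the known upper bounds \cite{GFP,PT,KMN} hold. For the Majority Rule, in the notation of Section \ref{sec:prelim}, $h_v(t)=S_v(t)+[d_v\mbox{ even}]\,x_v(t)$. So $H(t)=\sum_v|h_v(t)|$ lies between $|V|$ and $2|E|+|V|$. By symmetry,
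\[ H(t)-H(t-1)=\sum_v\big(x_v(t+1)-x_v(t-1)\big)h_v(t), \]
which is at least twice the number of flips at time $t$. Hence $F\le|E|$. Lemma \ref{lem:flips} gives $|E|+2$ configurations on signed graphs and $\frac12|E|+|V|+2$ on unsigned graphs.

For the lower bounds we need a plan in which every node has bounded bias. Cells and igniters are thus unavailable, and the tracks will drive one another instead.

Let $k=4K+2$, and take tracks $1,\ldots,k$, where track $i$ has $i$ nodes. Join the $j$-th node of track $i$ positively to the $j'$-th node of track $i+1$ whenever $j+j'$ is odd. Tracks $2h-1$ and $2h$ have initial opinion $h\bmod2$.

Regard track $0$ as empty. If a node of a track $i<k$ has $a$ neighbors in track $i-1$, then it has $a+1$ neighbors in track $i+1$. Its offset is this number $a$. Tracks $k-1$ and $k$ will have no runs. In place of (\ref{eq:threshold}), a node $v$ of track $k$ gets the threshold $\lceil d_v/2\rceil$.

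For $h=1,\ldots,2K$, {\em sweep} $h$ consists of runs of the tracks $2h,2h-1,\ldots,1$, in this order, all with target $(h+1)\bmod2$. After it, tracks $1,\ldots,2h+2$ have all received this opinion. From time $8$ on, time is divided into slots. Each slot has an index $i$, and its length is the even number in $\{i+12,i+13\}$. Runs start at the beginnings of slots, and $T$ is the end of the last slot.
\begin{itemize}
\item In the {\em serial} version, the sweeps are performed one after another. A run of track $i$ takes a slot of index $i$, and there is one relay.
\item In the {\em parallel} version, for $h=1,3,\ldots,2K-1$, sweeps $h$ and $h+1$ share slots of indices $i=2h,2h-1,\ldots,-2$. The slot of index $i$ contains the run of sweep $h$ on track $i$ and the run of sweep $h+1$ on track $i+3$, whenever these exist. One relay serves the odd sweeps, which are falling, and another serves the even sweeps, which are rising.
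\end{itemize}

\begin{lemma}\label{lem:layers}
In both versions, all nodes except the sources obey the plan.
\end{lemma}
\begin{proof}
A node of track $k$ always agrees with all its neighbors, so it obeys the plan. By Lemma \ref{lem:relay}, it remains to check (D) on the tracks $i<k$.

During a run of track $i$, all of track $i+1$ holds the target and all of track $i-1$ holds the opposite opinion. The drive is therefore $(a+1)-a=1$ in a rising run, and $a-a=0$ in a falling run.

At any other time, either $i=1$, or all nodes of an adjacent track agree with track $i$. This is clear before the first slot and after the last. Within a slot, a track whose run has finished agrees with the next track. The tracks that are not run in the slot split into groups of consecutive tracks of equal opinion, and each group contains track $1$ or has at least two tracks. In particular, simultaneous runs on tracks $i'$ and $i'+3$ leave the group $\{i'+1,i'+2\}$ between them.

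If an adjacent track holds $0$, the drive is at most $(a+1)-a=1$. If an adjacent track holds $1$, the drive is at least $a-a=0$. On track $1$ we have $a=0$, and both inequalities always hold. This proves (D).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:majority}]
There are $O(k^2)$ slots. In each slot, a relay spends $O(1)$ steps on its waiting paths. The only exceptions are the $K$ slots that open a pair of sweeps in the parallel version, in which one relay waits for $O(k)$ steps. So the relays have $O(k^2)$ nodes and edges. There are $i(i+1)/2$ edges between tracks $i$ and $i+1$. Hence
\[ |V|=\Theta(k^2),\qquad |E|=k^3/6+O(k^2). \]
In the serial version,
\[ T=\sum_{h=1}^{2K}\sum_{i=1}^{2h}\big(i+O(1)\big)=k^3/12+O(k^2). \]
In the parallel version only the odd values of $h$ contribute, and $T=k^3/24+O(k^2)$.

All edges join opposite sides. By Lemmas \ref{lem:double} and \ref{lem:layers}, at least $2T$ configurations are met. This is $|E|-O(|V|)$ in the serial version and $\frac12|E|-O(|V|)$ in the parallel version. In the latter, switching the relay of the falling runs makes the graph unsigned.

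A node of a track $i<k$ that is not an end of the track has degree $2a+3$ and threshold $a+2$, so its bias is $0$. The ends have bias $O(1)$, by (\ref{eq:threshold}) and $|2\kappa-N|\le2$. The relay nodes and the nodes of track $k$ have bias $O(1)$ as well. After adding $O(k^2)$ anchors, every node follows the Majority Rule, and the estimates above remain valid.
\end{proof}

\end{document}
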